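\documentclass[11pt,reqno]{amsart}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title[Optimal regularity in entropic VQR]{Entropic vector quantile regression with unbounded covariates: Optimal interior regularity and a gap at $d+2$ moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kato and Wang proved that the dual potentials of entropic vector quantile regression (VQR) are real analytic for compactly supported marginals. We determine how much of this smoothness survives when the covariate vector $X$, with finite and nonsingular covariance, is unbounded. Suppose that the response is bounded and $d$-dimensional, and consider an open set on which the reference measure has a density locally bounded away from zero. First, with $d+1$ or more covariates, we construct an example in which $X$ has every moment of order $p<d+2$ and the potential enforcing mean independence has a conical singularity. Local Lipschitz continuity, which always holds, is therefore optimal in this range. Second, a moment of order $p\ge d+2$ forces the potentials to be of class $C^{2p-d-2}$, and this exponent is optimal. The guaranteed order of smoothness thus jumps from $1$ to $d+2$. Third, for $\beta$-sub-Weibull covariates with $\beta<1$, the optimal Gevrey index is $(1+\beta)/(2\beta)$. One exponential moment of $X$ gives real analyticity, even for a square-integrable response, and no moment condition of subexponential growth does.
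\end{abstract}
\maketitle

\section{Introduction}
\subsection{Overview}
Vector quantile regression \cite{CCG16} couples a covariate--response pair $(X,Y)\sim\nu$ in $\R^{d_x}\times\R^{d}$ with a rank $U\sim\mu$ in $\R^d$, subject to mean independence of $X$ from $U$. For centered $X$ and $\varepsilon>0$, its entropic version \cite{CCDG22} is
\begin{equation}\label{eq:primal}
\inf_{\pi\in\calQ}\Big\{\int \tfrac12\|u-y\|^2\,d\pi+\varepsilon\,\mathsf{KL}(\pi\,\|\,\mu\otimes\nu)\Big\},
\end{equation}
where $\calQ$ is the set of couplings of $\mu$ and $\nu$ under which $\E[X\mid U]=0$. Under a coercivity assumption, Kato and Wang \cite{KW26a} represented the optimizer as
\begin{equation}\label{eq:density}
\frac{d\pi^\varepsilon}{d(\mu\otimes\nu)}(u,x,y)=\exp\Big(\frac{f^\varepsilon(u)+\ip{g^\varepsilon(u)}{x}+h^\varepsilon(x,y)-\|u-y\|^2/2}{\varepsilon}\Big).
\end{equation}
Their duality theory allows unbounded marginals. Their regularity theorem \cite[Theorem 2.2]{KW26a}, which says that the three potentials are real analytic, assumes compact supports.

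One might expect compactness to be a matter of convenience. Without covariates, $f^\varepsilon$ is a logarithmic Laplace transform up to a factor and a quadratic term. It is then analytic inside the support of $\mu$, whatever the tails of the marginals. We show that this fails for VQR, even when $\mu$ is uniform and $Y$ is bounded, and we find the exact amount of smoothness that each tail condition on $X$ guarantees.

The results are summarized below. The table assumes that $Y$ is bounded and $\Cov(X)$ is nonsingular. It refers to an open set on which $\mu$ locally dominates a positive multiple of Lebesgue measure. Each entry is proved for $(f^\varepsilon,g^\varepsilon)$ at every fixed $\varepsilon>0$ and is matched by an example. The example for the first row needs $d_x\ge d+1$, and the others work for every $d_x\ge1$. In the last row, it is the tail condition that cannot be weakened.
\begin{center}
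\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
Condition on $X$ & Optimal regularity\\
\hline
$\E[\|X\|^p]<\infty$, $2\le p<d+2$ & locally Lipschitz, possibly not differentiable\\
$\E[\|X\|^p]<\infty$, $p\ge d+2$ & $C^{2p-d-2}$\\
$\E[e^{\alpha\|X\|^\beta}]<\infty$ for some $\alpha>0$, $0<\beta<1$ & Gevrey of index $(1+\beta)/(2\beta)$\\
$\E[e^{\alpha\|X\|}]<\infty$ for some $\alpha>0$ & real analytic\\
\hline
\end{tabular}
\end{center}

The main feature is the gap between the first two rows. Consider a scalar response and two covariates. Three moments make $g^\varepsilon$ three times continuously differentiable, while all moments of order less than three do not give one derivative. This derivative has a statistical meaning: $-Dg^\varepsilon(u)$ is the regression slope at rank $u$ (Remark \ref{rem:slope}). In our example the slope is discontinuous at the median, despite the regularization.

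The following heuristic explains the gap. The rank of an observation with $\|x\|=r\gg1$ concentrates near the maximum of $u\mapsto\ip{g^\varepsilon(u)}{x}$. The width of this concentration is $r^{-1}$ at a corner of $g^\varepsilon$, and $r^{-1/2}$ at a smooth nondegenerate maximum. At a corner, such observations can contribute $r^{d+2}\,\mathbb{P}(\|X\|\approx r)$ to $\Cov(X\mid U=u)$. Below $d+2$ moments, this is enough to sustain the corner. From $d+2$ moments on it is not, and once the corner is gone, the same observations spread out and disturb $g^\varepsilon$ much less.

\subsection{Related literature}
The closest work is \cite{KW26a}. We take from it the description of $g^\varepsilon(u)$ as a critical point of a log-partition function, and the use of the analytic implicit function theorem. For bounded $X$ and $Y$, that function is finite everywhere. For heavy-tailed $X$, the critical point can reach the boundary of its domain, as happens in exponential families that are not steep \cite{BN14}. The domain is itself determined by the unknown potentials.

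The bounds on potentials in the follow-up paper \cite{KW26b}, and the duality theory for moment constraints in \cite{CMS25}, assume compact supports. For the related martingale Schr\"odinger bridge of \cite{NW24}, a smooth potential is obtained in \cite[Proposition 3.3]{BBBL26} when all exponential moments are finite. In entropic optimal transport without constraints, smoothness of the potentials underlies the sample complexity bounds of \cite{GCB19,MNW19}. We are not aware of an earlier example of nonsmooth potentials in entropic VQR.

Two tools are adapted from classical analysis. Our second-derivative estimate uses a distance-weighted seminorm and a nearly extremal pair of points, as in Schauder theory \cite{GT01,Sim97}. The improvement from $r$ to $r^{1/2}$ per derivative is an integral analogue of Glaeser's inequality \cite{Gla63}.

\subsection{Organization}
Section \ref{sec:reg} states the regularity results and Section \ref{sec:ex} states the examples. They are proved in Sections \ref{sec:proofreg} and \ref{sec:proofex}. Appendix \ref{sec:exist} verifies that potentials exist under our standing assumptions.

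\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_\infty$ for the maximum norm, $B(u,w)$ for a closed ball, and $e_1,\dots,e_d$ for the standard basis of $\R^d$. Positive constants $c,C$ may change from line to line. For $s\ge1$, a function on an open set is of class $C^s$ if it has $\lfloor s\rfloor$ continuous derivatives and, for noninteger $s$, those of order $\lfloor s\rfloor$ are locally $(s-\lfloor s\rfloor)$-H\"older. For $\sigma\ge1$, a smooth function is of Gevrey class $G^\sigma$ if, on each compact set, its derivatives of order $n$ are bounded by $C^{n+1}(n!)^\sigma$. The class $G^1$ consists of the real analytic functions.

\section{Regularity of dual potentials}\label{sec:reg}
\subsection{Setting}
Our standing assumptions are that $\mu$ and $\nu$ have finite second moments, $\E[X]=0$, and $\E[XX^\top]$ is invertible. We fix $\varepsilon>0$ and denote the support of $\mu$ by $\calU$.

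By \emph{dual potentials} we mean a triplet $(f^\varepsilon,g^\varepsilon,h^\varepsilon)\in L^1(\mu)\times L^1(\mu;\R^{d_x})\times L^1(\nu)$ for which the right-hand side of (\ref{eq:density}) is the density of an element of $\calQ$. By \cite[Propositions 2.2--2.4]{KW26a} and their proofs, that element solves (\ref{eq:primal}), the triplet solves the dual problem, and $(f^\varepsilon,g^\varepsilon)$ is $\mu$-a.e.\ unique up to an additive constant vector. These facts do not use the coercivity assumption of \cite{KW26a}. The existence theorem there does, so we record the following auxiliary fact.

\begin{lemma}\label{lem:exist}
Dual potentials exist under the standing assumptions.
\end{lemma}

The function $(\|y\|^2/2-h^\varepsilon)/\varepsilon$ has a version that is a logarithmic Laplace transform, and this version is analytic in the interior of its domain. Only $f^\varepsilon$ and $g^\varepsilon$ are in question.

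\begin{proposition}[Continuity]\label{prop:cont}
The pair $(f^\varepsilon,g^\varepsilon)$ has a version that is locally $1/2$-H\"older on the interior of $\calU$. If $Y$ is bounded, this version is locally Lipschitz there.
\end{proposition}

From now on we use the continuous version.

\subsection{Smoothness under tail conditions}

\begin{theorem}[Real analyticity]\label{thm:analytic}
If $\E[e^{\alpha\|X\|}]<\infty$ for some $\alpha>0$, then $f^\varepsilon$ and $g^\varepsilon$ are real analytic on the interior of $\calU$.
\end{theorem}

For heavier tails we make the following assumption.

\begin{assumption}\label{asmp:reg}
(i) $Y$ is bounded. (ii) The set $\Omega\subset\R^d$ is open, and on each compact subset of $\Omega$, the measure $\mu$ dominates a positive multiple of Lebesgue measure.
\end{assumption}

\begin{theorem}[H\"older and Gevrey regularity]\label{thm:smooth}
Suppose that Assumption \ref{asmp:reg} is satisfied.
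\begin{enumerate}
\item[(i)] If $\E[\|X\|^p]<\infty$ for some real $p\ge d+2$, then $f^\varepsilon$ and $g^\varepsilon$ are of class $C^{2p-d-2}$ on $\Omega$.
\item[(ii)] If $\E[e^{\alpha\|X\|^\beta}]<\infty$ for some $\alpha>0$ and $\beta\in(0,1)$, then they are of class $G^{(1+\beta)/(2\beta)}$ on $\Omega$.
\end{enumerate}
\end{theorem}

Part (i) includes the endpoint $p=d+2$. Neither part requires $\mu$ or $\nu$ to have a smooth density.

\begin{remark}\label{rem:slope}
In the setting of Theorem \ref{thm:smooth}, the proof gives
\begin{equation}\label{eq:slope}
-Dg^\varepsilon(u)=\Cov(X\mid U=u)^{-1}\Cov(X,Y\mid U=u),\qquad (U,X,Y)\sim\pi^\varepsilon.
\end{equation}
Thus $-Dg^\varepsilon(u)$ is the least-squares coefficient of $Y$ on $X$ at rank $u$.
\end{remark}

\section{Optimality}\label{sec:ex}
The examples work for any reference measure of the following kind, such as the uniform law on a centered cube or ball.

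\begin{assumption}\label{asmp:ex}
The measure $\mu$ has compact support and a bounded density, and Assumption \ref{asmp:reg}~(ii) holds for some $\Omega$ containing the origin.
\end{assumption}

The origin plays no special role, because translating $\mu$ changes the cost only by a function of $u$ plus a function of $y$. All the laws $\nu$ below satisfy the standing assumptions.

\subsection{A conical singularity}

\begin{theorem}[Failure of differentiability]\label{thm:corner}
Suppose that Assumption \ref{asmp:ex} holds and $d_x\ge d+1$. There is a law $\nu$ with bounded $Y$ such that
\begin{equation}\label{eq:tail}
\mathbb{P}(\|X\|>t)\le C\,t^{-(d+2)}(\log t)^{3(d+2)},\quad t\ge2,
\end{equation}
and such that the $(d+1)$-th coordinate of $g^\varepsilon$ satisfies
\[
-C\|u\|\le g^\varepsilon_{d+1}(u)-g^\varepsilon_{d+1}(0)\le-c\|u\|,\quad u\in\Omega.
\]
In particular, $\E[\|X\|^p]<\infty$ for all $p<d+2$, and $g^\varepsilon$ is not differentiable at the origin.
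\end{theorem}

In this example $g^\varepsilon$ is analytic on $\Omega\setminus\{0\}$, and (\ref{eq:slope}) holds there. The slope therefore has no limit at the origin. For $d=1$ the example uses two covariates, and this number is minimal.

\begin{proposition}\label{prop:scalar}
If $d_x=1$ and $Y$ is bounded, then $g^\varepsilon$ is differentiable at every interior point of $\calU$.
\end{proposition}

\subsection{Sharpness of the exponents}

\begin{theorem}\label{thm:sharp}
Suppose that Assumption \ref{asmp:ex} holds, and let $d_x\ge1$. In each of the following cases, there is a law $\nu$ with bounded $Y$ and the stated properties.
\begin{enumerate}
\item[(i)] Given $p\ge d+2$: $\E[\|X\|^p]<\infty$, and $g^\varepsilon$ is not $C^s$ near the origin for any $s>2p-d-2$.
\item[(ii)] Given $\beta\in(0,1)$: $\E[e^{\|X\|^\beta/2}]<\infty$, and $g^\varepsilon$ is not $G^\sigma$ near the origin for any $\sigma$ with $1\le\sigma<(1+\beta)/(2\beta)$.
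\item[(iii)] Given a nondecreasing $W:[0,\infty)\to[1,\infty)$ with $\log W(t)=o(t)$: $\E[W(\|X\|)]<\infty$, and $g^\varepsilon$ is smooth on $\Omega$ but not real analytic at the origin.
\end{enumerate}
\end{theorem}

\begin{remark}
We do not determine the optimal exponent when both $d_x\le d$ and $p<d+2$. We also do not study regularity at the boundary of $\calU$.
\end{remark}

\section{Proofs for Section \ref{sec:reg}}\label{sec:proofreg}
We first normalize. Set
\[
f=(f^\varepsilon-\|u\|^2/2)/\varepsilon,\qquad g=g^\varepsilon/\varepsilon,\qquad \psi=(\|y\|^2/2-h^\varepsilon)/\varepsilon,
\]
and then rename $y/\varepsilon$ as $y$. Write $z=(x,y)$, $H=(f,g)$, $v=(1,x)$, and $r=1+\|x\|$. The density (\ref{eq:density}) becomes
\[
q(u,z)=e^{\varphi(u,z)},\qquad \varphi(u,z)=\ip{H(u)}{v}+\ip{u}{y}-\psi(z).
\]
We often suppress $z$, and all derivatives of $q$ and $\varphi$ are taken in $u$. Feasibility means that
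\begin{align}
\int q(u,z)\,d\mu(u)&=1\quad\text{for $\nu$-a.e.\ $z$},\label{eq:col}\\
\int v\,q(u,z)\,d\nu(z)&=(1,0)\quad\text{for all $u\in\calU_0$},\label{eq:row}
\end{align}
where $\calU_0\subset\calU$ has full $\mu$-measure and is therefore dense in $\calU$. Finally, let
\begin{equation}\label{eq:Z}
Z(\theta,u)=\int e^{\ip{\theta}{x}+\ip{u}{y}}\,d\lambda(z)\in(0,\infty],\qquad d\lambda=e^{-\psi}d\nu .
\end{equation}

\subsection{Proof of Proposition \ref{prop:cont}}
Since $X$ is centered and nondegenerate, for large $N$ the set $K=\{z:\|z\|\le N,\ |\psi(z)|\le N\}$ has the following two properties: $\int_K\ip{\theta}{x}^+d\nu\ge c\|\theta\|$ for all $\theta$, and $\int_Kvv^\top d\nu$ is positive definite. Restricting (\ref{eq:Z}) to $K$ gives
\begin{equation}\label{eq:coercive}
Z(\theta,u)\ge c(1+\|\theta\|)e^{-N\|u\|}.
\end{equation}
As $\log Z$ is jointly convex, $\Phi(u):=\inf_\theta\log Z(\theta,u)$ is a convex function with values in $(-\infty,\infty]$. For $u\in\calU_0$, equation (\ref{eq:row}) and Jensen's inequality give
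\[
Z(\theta,u)=e^{-f(u)}\int e^{\ip{\theta-g(u)}{x}}q(u)\,d\nu\ge e^{-f(u)}=Z(g(u),u).
\]
Hence $\Phi=-f$ on $\calU_0$. By convexity, $\Phi$ is finite and locally Lipschitz on the interior of $\calU$. Fix a closed ball $B$ in that interior. By (\ref{eq:coercive}), $H$ is bounded on $B\cap\calU_0$.

Let $u,u'\in B\cap\calU_0$ have midpoint $\bar u$, and put $\Delta=(\Phi(u)+\Phi(u'))/2-\Phi(\bar u)$. Then
\[
\int\sqrt{q(u)q(u')}\,d\nu=e^{(f(u)+f(u'))/2}\,Z\Big(\frac{g(u)+g(u')}2,\bar u\Big)\ge e^{-\Delta},
\]
so $\int(\sqrt{q(u)}-\sqrt{q(u')})^2d\nu\le2\Delta$. The function $\varphi$ is bounded on $(B\cap\calU_0)\times K$. It follows that $\int_K(\varphi(u)-\varphi(u'))^2d\nu\le C\Delta$, and hence
\[
\|H(u)-H(u')\|^2\le C(\Delta+\|u-u'\|^2).
\]
In general, $\Delta\le C\|u-u'\|$. Suppose now that $\|Y\|\le M$. Each function $\log Z(\theta,\cdot)$ is then either identically infinite or has Hessian at most $M^2I$, because this Hessian is a covariance matrix of $y$. Thus $\Phi-M^2\|\cdot\|^2/2$ is concave, and $\Delta\le M^2\|u-u'\|^2/8$. Both claims follow by extending $H$ continuously from $\calU_0$. \qed

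\subsection{Proof of Theorem \ref{thm:analytic}}
Let $u_0$ be an interior point of $\calU$. Choose $\delta>0$ such that $B(u_0,3\delta)$ lies in the interior and $\|g-g(u_0)\|\le\alpha/2$ on it. By compactness, $\mu(B(u_0+2\delta\omega,\delta))\ge c$ for all unit vectors $\omega$. Given $z$, choose $\omega$ with $\ip{\omega}{y}=\|y\|$. On the corresponding ball we have $\ip{u-u_0}{y}\ge\delta\|y\|$. Restricting (\ref{eq:col}) to that ball yields
\[
q(u_0,z)\le Ce^{\alpha\|x\|/2-\delta\|y\|}\quad\text{for $\nu$-a.e.\ $z$}.
\]
Therefore $Z(\theta,u)<\infty$ whenever $\|\theta-g(u_0)\|<\alpha/2$ and $\|u-u_0\|<\delta$.

The rest follows the proof of \cite[Theorem 2.2]{KW26a}. A Laplace transform is analytic in the interior of its domain, and $\nabla_\theta^2Z$ is positive definite there. By (\ref{eq:row}) and continuity, $\nabla_\theta Z(g(u),u)=0$ and $f(u)=-\log Z(g(u),u)$ near $u_0$. The analytic implicit function theorem \cite[Theorem 2.3.5]{KP02} shows that $g$, and then $f$, is analytic near $u_0$. \qed

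\subsection{Proof of Theorem \ref{thm:smooth}~(i)}
The next lemma turns regularity of $H$ into pointwise bounds on $q$.

\begin{lemma}\label{lem:kernel}
Let $B\subset\Omega$ be a closed ball, let $B(u,w)\subset B$, and let $z$ satisfy (\ref{eq:col}). Suppose that $|\varphi(u+t)-\varphi(u)-\ip{\xi}{t}|\le A$ for all $\|t\|\le w$. Then
\[
q(u)\,e^{w\|\xi\|/2}\le Ce^Aw^{-d},
\]
where $C$ depends only on $\mu$ and $B$.
\end{lemma}

\begin{proof}
The ball $B(0,w)$ contains a ball of radius $w/4$ on which $\ip{\xi}{t}\ge w\|\xi\|/2$. Restrict (\ref{eq:col}) to its translate by $u$.
\end{proof}

Fix concentric closed balls $B_1\subset B_2\subset\Omega$ whose radii are at most $1$ and differ by $w_0>0$. The balls are arbitrary, so the regularity obtained in each step holds locally on $\Omega$ and can be used on $B_2$ in the next step. Constants never depend on $z$.

\underline{Step 1}. We show that $H\in C^1$. By Proposition \ref{prop:cont}, $\varphi$ is $Cr$-Lipschitz on $B_2$. Lemma \ref{lem:kernel} with $\xi=0$ and $w=w_0/r$ gives, for $u,u'\in B_1$,
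\begin{equation}\label{eq:crude}
q(u)\le Cr^d,\qquad |q(u)-q(u')|\le Cr^{d+1}\|u-u'\|.
\end{equation}
Since $r^{d+2}\in L^1(\nu)$, dominated convergence extends (\ref{eq:row}) to all $u\in\Omega$. It also shows that
\[
S(u)=\int vv^\top q(u)\,d\nu,\qquad T(u)=\int vy^\top q(u)\,d\nu
\]
are continuous. The matrix $S(u)$ is positive definite.

Write $q(u')-q(u)=\bar q\cdot(\varphi(u')-\varphi(u))$, where $\bar q$ lies between $q(u)$ and $q(u')$. Subtracting (\ref{eq:row}) at the two points gives
\[
\bar S\,(H(u')-H(u))+\bar T\,(u'-u)=0,
\]
where $\bar S,\bar T$ are defined with $\bar q$ in place of $q(u)$. These converge to $S(u),T(u)$ as $u'\to u$. Hence $H\in C^1$ and $DH=-S^{-1}T$, which implies (\ref{eq:slope}). In particular,
\begin{equation}\label{eq:DH}
\|DH(u)-DH(u')\|\le C\int r^2|q(u)-q(u')|\,d\nu,\qquad u,u'\in B_1.
\end{equation}

\underline{Step 2}. We show that $DH$ is locally Lipschitz. Inserting (\ref{eq:crude}) into (\ref{eq:DH}) would require $d+3$ moments, so we bound $q$ in terms of the unknown Lipschitz constant.

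Let $L=\sup_{B_1}\|DH\|$, and let $\mathsf{d}(u)$ be the distance from $u$ to $\partial B_1$. For $\delta>0$, define the finite number
\[
M_\delta=\sup_{u,u'\in B_1}\min\{\mathsf{d}(u),\mathsf{d}(u')\}\,\frac{\|DH(u)-DH(u')\|}{\|u-u'\|+\delta}.
\]
It suffices to bound $M_\delta$ uniformly in $\delta$. We may assume that $M_\delta\ge16(L+1)$. Choose $u,u'$ with $\mathsf{d}(u)\le\mathsf{d}(u')$ that achieve at least half of the supremum, and set
\[
\ell=\|u-u'\|,\qquad \Lambda=\frac{\|DH(u)-DH(u')\|}{\ell+\delta}.
\]
Then $\Lambda\mathsf{d}(u)\ge M_\delta/2$ and $\Lambda(\ell+\delta)\le2L$. Consequently, $\ell$ and $1/\Lambda$ are both at most $\mathsf{d}(u)/4$. The definition of $M_\delta$ also gives
\begin{equation}\label{eq:local}
\|DH(t)-DH(t')\|\le4\Lambda(\|t-t'\|+\delta),\qquad t,t'\in B(u,\mathsf{d}(u)/2).
\end{equation}
We claim that, with $C$ independent of $\delta$, $u$ and $u'$,
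\begin{equation}\label{eq:key}
|q(u)-q(u')|\le C\Lambda(\ell+\delta)\,r^d\min\{1,r/\Lambda\}.
\end{equation}

For $r\le\Lambda$ this follows from (\ref{eq:crude}). For $r>\Lambda$, put
\[
w=\min\{(\Lambda r)^{-1/2},(\Lambda\delta r)^{-1}\}\le1/\Lambda .
\]
If $t$ is on the segment $[u,u']$, then $B(t,w)\subset B(u,\mathsf{d}(u)/2)$. By (\ref{eq:local}), the first-order Taylor remainder of $\varphi$ at $t$ is at most $4\Lambda rw(w+\delta)\le8$ on $B(t,w)$. Lemma \ref{lem:kernel} with $\xi=\nabla\varphi(t)$ gives $q(t)\le Cw^{-d}$ and $\|\nabla q(t)\|\le Cw^{-d-1}$. If $w=(\Lambda r)^{-1/2}$, the second bound and $\Lambda<r$ yield
\[
|q(u)-q(u')|\le C\ell(\Lambda r)^{(d+1)/2}\le C\Lambda\ell r^d .
\]
Otherwise, the first bound and $\Lambda\delta\le2L$ yield
\[
|q(u)-q(u')|\le C(\Lambda\delta r)^d\le C\Lambda\delta r^d.
\]
This proves (\ref{eq:key}).

Insert (\ref{eq:key}) into (\ref{eq:DH}) and divide by $\Lambda(\ell+\delta)$ to obtain
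\[
1\le C\int r^{d+2}\min\{1,r/\Lambda\}\,d\nu .
\]
The integral tends to zero as $\Lambda\to\infty$. Hence $\Lambda$ is bounded independently of $\delta$, and so is $M_\delta\le2\Lambda$.

\underline{Step 3}. We show that on $B_1$, for all integers $k\ge0$ and with $0^0=1$,
\begin{equation}\label{eq:fine}
q\,\|\nabla\varphi\|^k\le C^{k+1}k^{k/2}r^{(d+k)/2}.
\end{equation}
Suppose first that $1\le k\le r$. By Step 2, Lemma \ref{lem:kernel} applies with $\xi=\nabla\varphi(u)$, $w=w_0\sqrt{k/r}$, and $A=Ck$. It gives $qe^{w\|\xi\|/2}\le C^{k+1}r^{d/2}$, and (\ref{eq:fine}) follows from $\|\xi\|^k\le(2k/w)^ke^{w\|\xi\|/2}$. The choice $k=1$ also gives $q\le Cr^{d/2}$, which is the case $k=0$. For $k>r$, combine this last bound with $\|\nabla\varphi\|\le Cr\le C\sqrt{kr}$.

\underline{Step 4}. Let $s=2p-d-2$, so that $1+(d+s)/2=p$. By (\ref{eq:fine}), we have $r^2\|\nabla q\|\le Cr^{2+(d+1)/2}\le Cr^{d+2}$. Thus $S$ and $T$ are $C^1$, and $H\in C^2$.

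Suppose that $H\in C^k$ for an integer $k$ with $2\le k\le s$. For $2\le|\gamma|\le k$ we have $|\partial^\gamma\varphi|\le Cr\le Cr^{|\gamma|/2}$. Together with (\ref{eq:fine}), this gives
\begin{equation}\label{eq:monomial}
q\prod_i|\partial^{\gamma_i}\varphi|\le Cr^{(d+m)/2}\quad\text{on $B_1$, if } 1\le|\gamma_i|\le k\text{ and }\sum_i|\gamma_i|=m\le k+1.
\end{equation}
For $|\gamma|=k$, write $\partial^\gamma q=q\ip{\partial^\gamma H}{v}+Q_\gamma$. The term $Q_\gamma$ is a linear combination of products $q\prod_i\partial^{\gamma_i}\varphi$ with $\sum_i|\gamma_i|=k$ and all $|\gamma_i|\le k-1$. It is therefore $C^1$, and (\ref{eq:monomial}) gives
\begin{equation}\label{eq:Q}
|Q_\gamma|\le Cr^{(d+k)/2},\qquad\|\nabla Q_\gamma\|\le Cr^{(d+k+1)/2}.
\end{equation}
Since $r^{1+(d+k)/2}\in L^1(\nu)$, we may differentiate (\ref{eq:row}) $k$ times under the integral sign. The result is
\[
\partial^\gamma H=-S^{-1}\int v\,Q_\gamma\,d\nu .
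\]
If $k+1\le s$, the right-hand side is $C^1$ by (\ref{eq:Q}). By induction, $H\in C^{\lfloor s\rfloor}$. If $k=\lfloor s\rfloor<s$, interpolating between the two bounds in (\ref{eq:Q}) gives
\[
|Q_\gamma(u)-Q_\gamma(u')|\le Cr^{(d+s)/2}\|u-u'\|^{s-k}.
\]
As $r^{1+(d+s)/2}=r^p$ is integrable, $\partial^\gamma H$ is $(s-k)$-H\"older on $B_1$. \qed

\subsection{Proof of Theorem \ref{thm:smooth}~(ii)}
By part (i) and its proof, $H$ is smooth and (\ref{eq:row}) can be differentiated to every order. Fix $u\in B_1$; the constants below do not depend on $u$. Let $E_n(\zeta)$ be the homogeneous Taylor polynomial of degree $n$ of $H$ at $u$, and let $E=\sum_{n\ge2}E_n$, a formal power series. Define the polynomials
\[
F_{jk}(\eta,\zeta)=\frac1{j!\,k!}\int v\,\ip{\eta}{v}^j\ip{\nabla\varphi(u)}{\zeta}^k\,q(u)\,d\nu .
\]
The Taylor expansion of (\ref{eq:row}) reads $\sum_{j,k}F_{jk}(E(\zeta),\zeta)=(1,0)$. Its terms of degree at least two give
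\begin{equation}\label{eq:formal}
E(\zeta)=-S(u)^{-1}\sum_{j+k\ge2}F_{jk}(E(\zeta),\zeta).
\end{equation}
This identity determines each $E_n$ from the preceding ones.

Put $N=2j+k$ and $\kappa=(1-\beta)/(2\beta)$. The moment assumption implies
\[
\int r^{1+(d+N)/2}d\nu\le C^NN^{N/(2\beta)},
\]
and Stirling's formula implies $k^{k/2}/(j!\,k!)\le C^NN^{-N/2}$. By (\ref{eq:fine}), for complex $\eta,\zeta$ and $j+k\ge2$,
\[
\|F_{jk}(\eta,\zeta)\|\le C^NN^{\kappa N}\|\eta\|^j\|\zeta\|^k .
\]
Fix $n\ge2$ and set $\rho=n^{-\kappa}$. By (\ref{eq:formal}), the series $\rho^{-2}E(\rho\zeta)$ solves, up to degree $n$, the equation
\[
\eta=P_n(\eta,\zeta):=-S(u)^{-1}\sum_{j+k\ge2,\ N\le n}\rho^{N-2}F_{jk}(\eta,\zeta).
\]
For $2\le N\le n$ we have $\rho^{N-2}N^{\kappa N}\le N^{2\kappa}\le C^N$. Hence $\|P_n(\eta,\zeta)\|\le C(\|\eta\|+\|\zeta\|)^2$ on a complex ball about the origin, where neither $C$ nor the ball depends on $n$.

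By Cauchy's estimates, there is $a>0$ independent of $n$ such that $P_n(\cdot,\zeta)$ is a contraction of $\{\|\eta\|\le a\}$ whenever $\|\zeta\|\le a$. Its fixed point is holomorphic in $\zeta$, bounded by $a$, and $O(\|\zeta\|^2)$. Its Taylor series therefore agrees with $\rho^{-2}E(\rho\zeta)$ up to degree $n$. Cauchy's estimates now give, for $|\gamma|=n$,
\[
\|\partial^\gamma H(u)\|\le C^nn!\,\rho^{2-n}\le C^n(n!)^{1+\kappa}.
\]
Since $1+\kappa=(1+\beta)/(2\beta)$, the proof is complete. \qed

\section{Proofs for Section \ref{sec:ex}}\label{sec:proofex}
\subsection{A construction from the base measure}
We keep the normalization of Section \ref{sec:proofreg}. Multiplying the response by $\varepsilon$ returns each example to the original scale. Our examples prescribe the measure $\lambda$ in (\ref{eq:Z}) and recover $\nu$ from it.

\begin{lemma}\label{lem:build}
Let $\calU$ be compact. Let $\lambda$ be a finite measure under which $y$ is bounded and $x$ is not confined to a hyperplane, and let $Z$ be its Laplace transform. Suppose that $g:\calU\to\R^{d_x}$ and $f(u):=-\log Z(g(u),u)$ are bounded and Borel, and that
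\[
\int x\,e^{\ip{g(u)}{x}+\ip{u}{y}}\,d\lambda=0\quad\text{for $\mu$-a.e.\ $u$}.
\]
Define
\begin{equation}\label{eq:nu}
\psi(z)=\log\int e^{f(u)+\ip{g(u)}{x}+\ip{u}{y}}\,d\mu(u),\qquad d\nu=e^{\psi}d\lambda .
\end{equation}
If $\nu$ has a finite second moment, then it satisfies the standing assumptions and $(f,g,\psi)$ are normalized dual potentials for $(\mu,\nu)$.
\end{lemma}

\begin{proof}
The measure $e^{f(u)+\ip{g(u)}{x}+\ip{u}{y}}d\mu\,d\lambda$ has marginals $\mu$ and $\nu$ and satisfies the mean-independence constraint. Its density with respect to $\mu\otimes\nu$ is $q$. Finally, $\nu$ is equivalent to $\lambda$, and $\psi\in L^1(\nu)$ because $|\psi|\le Cr$.
\end{proof}

It is enough to construct each example with the smallest stated $d_x$. Indeed, replace $\lambda$ by its product with the uniform law on $\{-1,1\}^k$. This appends $k$ independent signs to $X$ and $k$ zero coordinates to $g$, and it increases $\|X\|$ by at most $\sqrt k$. For Theorem \ref{thm:sharp}~(iii), one starts from the weight $W(\cdot+\sqrt k)$.

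\subsection{Proof of Theorem \ref{thm:corner}}
Let $d_x=d+1$, $\calD=\{\pm e_1,\dots,\pm e_d\}$, and
\[
x_{j,\omega}=2^j\big((1+1/j)\,\omega,\,1\big)\in\R^d\times\R,\qquad j\ge1,\ \omega\in\calD .
\]
The measure $\lambda$ consists of the following atoms $(x,y)$:
\begin{itemize}
\item mass $1/2$ at $((\omega,0),-\omega)$ for each $\omega\in\calD$;
\item mass $m_0=2d/3$ at $((0,-1),0)$;
\item mass $8^{-j}$ at $(x_{j,\omega},0)$ for each $j\ge1$ and $\omega\in\calD$.
\end{itemize}
For $\theta=(a,b)\in\R^d\times\R$, its Laplace transform is
\[
Z(\theta,u)=\sum_{i=1}^d\cosh(a_i-u_i)+m_0e^{-b}+\sum_{j,\omega}8^{-j}e^{\ip{\theta}{x_{j,\omega}}}.
\]
It is finite if $b+\|a\|_\infty<0$ and infinite if $b+\|a\|_\infty>0$. Let $\chi(t)=e^t-1-t\ge0$. Since $\sum_{j,\omega}8^{-j}x_{j,\omega}=(0,m_0)$, we have
\begin{equation}\label{eq:energy}
Z(\theta,u)-Z(0,u)=\sum_{i}\big[\cosh(a_i-u_i)-\cosh u_i\big]+m_0\chi(-b)+\sum_{j,\omega}8^{-j}\chi(\ip{\theta}{x_{j,\omega}}).
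\end{equation}
Throughout, $u$ ranges over a fixed open ball about the origin that contains $\calU$. The first sum in (\ref{eq:energy}) is then at least $\|a\|^2/2-C\|a\|\|u\|$. The function $Z(\cdot,u)$ is lower semicontinuous, coercive, and strictly convex on its domain. Let $g(u)=(a(u),b(u))$ be its unique minimizer. By (\ref{eq:energy}), $g(0)=0$.

\underline{Step 1}. We show that $g$ has a conical singularity. At $\theta=g(u)$, the expression (\ref{eq:energy}) is nonpositive. Also $b(u)\le0$, so $\chi(-b(u))\ge b(u)^2/2$. It follows that
\begin{equation}\label{eq:upper}
\|g(u)\|\le C\|u\|,\qquad 8^{-j}\chi(\ip{g(u)}{x_{j,\omega}})\le C\|u\|^2\quad\text{for all }j,\omega.
\end{equation}
For a lower bound, test (\ref{eq:energy}) with $\theta=t(u,-2\|u\|_\infty)$, where $0<t<1$. All the numbers $\ip{\theta}{x_{j,\omega}}$ are then nonpositive. Since $\chi(s)\le s^2/2$ for $s\le0$ and $\sum_j8^{-j}4^j<\infty$, the value of (\ref{eq:energy}) is at most $-t\|u\|^2+Ct^2\|u\|^2$. A small fixed $t$ gives
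\[
c\|u\|^2\le Z(0,u)-Z(g(u),u)\le C\|a(u)\|\|u\|.
\]
Therefore
\begin{equation}\label{eq:cone}
-C\|u\|\le b(u)\le-\|a(u)\|_\infty\le-c\|u\|.
\end{equation}

\underline{Step 2}. We verify the first-order condition. Define
\[
A_j(u)=\max_{\omega\in\calD}8^{-j}e^{\ip{g(u)}{x_{j,\omega}}}=8^{-j}\exp\Big(2^j\big[(1+1/j)\|a(u)\|_\infty+b(u)\big]\Big).
\]
By (\ref{eq:upper}) and the inequality $e^t\le2\chi(t)+2$,
\begin{equation}\label{eq:near}
A_j(u)\le C(\|u\|^2+8^{-j}).
\end{equation}
In particular, $A_j\le C$. Taking logarithms gives
\[
b(u)+\|a(u)\|_\infty\le-\|a(u)\|_\infty/j+Cj2^{-j}.
\]
If $u\ne0$, then $a(u)\ne0$ by (\ref{eq:cone}), and the right-hand side is negative for large $j$. Thus $g(u)$ is interior to the domain of $Z(\cdot,u)$, and $\nabla_\theta Z(g(u),u)=0$. By the implicit function theorem, $g$ is analytic away from the origin and satisfies (\ref{eq:slope}) there. Moreover, $1\le Z(g(u),u)\le Z(0,u)\le C$, so $f$ is bounded and nonpositive.

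\underline{Step 3}. We estimate the tail of the measure $\nu$ defined by (\ref{eq:nu}). For $j\ge2$, two consecutive scales are related by the identity
\[
8^jA_j(u)=\big(8^{j-1}A_{j-1}(u)\big)^2\exp\Big(-\frac{2^j\|a(u)\|_\infty}{j(j-1)}\Big).
\]
Since $A_{j-1}\le C$, inequality (\ref{eq:cone}) gives
\begin{equation}\label{eq:far}
A_j(u)\le C\,8^j\exp\big(-c\,2^jj^{-2}\|u\|\big).
\end{equation}
Let $\rho_j=Mj^32^{-j}$ with a large fixed $M$. Use (\ref{eq:near}) when $\|u\|\le\rho_j$ and (\ref{eq:far}) otherwise. As $\mu$ has a bounded density,
\[
\nu(\{(x_{j,\omega},0)\})\le\int A_j\,d\mu\le C\rho_j^{d+2}+C\,8^je^{-cMj}\le Cj^{3(d+2)}2^{-j(d+2)}.
\]
Because $\|x_{j,\omega}\|\le3\cdot2^j$, summing over $j$ proves (\ref{eq:tail}). In particular, $\nu$ has a finite second moment. Lemma \ref{lem:build} and (\ref{eq:cone}) complete the proof. \qed

\subsection{Proof of Proposition \ref{prop:scalar}}
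Since $Y$ is bounded, the interval $I=\{\theta:Z(\theta,u)<\infty\}$ does not depend on $u$. If $I$ is a single point, then $g$ is constant, so assume that it is not. Let $u_0$ be interior to $\calU$. By Fatou's lemma and the continuity of $g$ and $\Phi$, the point $\theta_0=g(u_0)$ minimizes $Z(\cdot,u_0)$. If $\theta_0$ is interior to $I$, the implicit function theorem applies as before.

Otherwise, we may assume by symmetry that $\theta_0=\max I$. The left derivative of $Z(\cdot,u)$ at $\theta_0$ is $V(u)=\int xe^{\theta_0x+\ip{u}{y}}d\lambda\in(-\infty,\infty]$. Minimality gives $V(u_0)\le0$. The integral therefore converges absolutely, and $V$ is smooth because $y$ is bounded. For $u\in\calU_0$ near $u_0$, equation (\ref{eq:row}) gives
\[
V(u)=\int x\big(e^{\theta_0x}-e^{g(u)x}\big)e^{\ip{u}{y}}\,d\lambda\ge c\,(\theta_0-g(u))\ge0 .
\]
By continuity, these inequalities hold for all $u$ near $u_0$. Thus $V$ has a local minimum equal to zero at $u_0$, and $|g(u)-g(u_0)|\le CV(u)=O(\|u-u_0\|^2)$. \qed

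\subsection{Proof of Theorem \ref{thm:sharp}}
Let $d_x=1$, and let $\tau$ be a finite measure on $[2,\infty)$ with finite second moment. Set $m_0=d+\int x\,d\tau$ and
\[
\lambda=m_0\,\delta_{(-1,0)}+\frac12\sum_{\omega\in\calD}\delta_{(1,\omega)}+\tau\otimes\delta_0 .
\]
For $\theta\le0$, put $J(\theta)=\int xe^{\theta x}d\tau$. The equation $\int xe^{\theta x+\ip{u}{y}}d\lambda=0$ becomes
\begin{equation}\label{eq:Xi}
\sum_{i=1}^d(\cosh u_i-1)=\Xi(\theta):=m_0e^{-2\theta}-e^{-\theta}J(\theta)-d .
\end{equation}
We have $\Xi(0)=0$ and $\Xi(-\infty)=\infty$. The derivative
\[
\Xi'(\theta)=-2m_0e^{-2\theta}-\int x(x-1)e^{\theta(x-1)}d\tau
\]
is continuous and negative on $(-\infty,0]$. Hence (\ref{eq:Xi}) has a unique solution $\theta=g(u)$. It is continuous, and $-C\|u\|^2\le g(u)\le-c\|u\|^2$ on $\calU$. The corresponding $f$ is bounded on $\calU$. For $x\ge2$, the measure (\ref{eq:nu}) satisfies
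\begin{equation}\label{eq:nutau}
d\nu(x,0)\le C\Big(\int e^{-cx\|u\|^2}du\Big)d\tau(x)\le Cx^{-d/2}\,d\tau(x).
\end{equation}
Lemma \ref{lem:build} therefore applies. It remains to choose $\tau$.

(i) Let $m=p-d/2>2$ and $d\tau=x^{-m-1}(\log x)^{-2}dx$ on $[2,\infty)$. By (\ref{eq:nutau}), $\E[|X|^p]<\infty$. Suppose that $g$ is $C^s$ near the origin for some $s>2m-2=2p-d-2$.

The function $t\mapsto g(te_1)$ is even and comparable to $-t^2$. Hence $g(te_1)=P(t^2)+O(|t|^s)$ for a polynomial $P$ with $P(0)=0$ and $P'(0)\ne0$. Writing $\theta=g(te_1)$ and inverting $P$ near zero gives $t^2=P^{-1}(\theta)+O(|\theta|^{s/2})$. Since $\cosh t$ is an analytic function of $t^2$, equation (\ref{eq:Xi}) yields
\[
J(\theta)=J_0(\theta)+O(|\theta|^{s/2})\quad\text{as }\theta\uparrow0,
\]
where $J_0$ is analytic at zero. Take a finite difference of integer order $n\ge s/2$. As $\delta\downarrow0$,
\[
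(1-e^{-1})^n\int_{1/\delta}^\infty x\,d\tau\le\int x(1-e^{-\delta x})^n\,d\tau=\sum_{i=0}^n(-1)^i\binom ni J(-i\delta)=O(\delta^{s/2}).
\]
The left-hand side is at least $c\,\delta^{m-1}(\log(1/\delta))^{-2}$. This contradicts $s/2>m-1$.

(ii) We first show that if $\tau$ has all moments and $g$ is $G^\sigma$ near the origin, then
\begin{equation}\label{eq:moments}
\int x^{n+1}d\tau\le C^{n+1}(n!)^{2\sigma-1},\qquad n\ge0.
\end{equation}
Say that a formal series $\sum a_nt^n$ has order $\kappa\ge0$ if $|a_n|\le C^{n+1}(n!)^\kappa$. It is classical that this class is closed under sums and products, under substitution of a series vanishing at zero, and under reversion of a series with a simple zero. Indeed, to bound the $n$-th coefficient of the result, one can truncate each series at degree $n$ and rescale with $\rho=n^{-\kappa}$, replacing $A(t)$ by $A(\rho t)$, or by $\rho^{-1}A(\rho t)$ if $A$ is substituted or reverted. The coefficients are then bounded geometrically, uniformly in $n$, and Cauchy's estimates apply.

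The Taylor series of $g(te_1)$, viewed as a series in $t^2$, has a simple zero. It has order $2\sigma-2$, because $(2n)!\le4^n(n!)^2$. The functions $\Xi$ and $J$ are smooth on $(-\infty,0]$. By (\ref{eq:Xi}) and the closure properties, their Taylor series at zero also have order $2\sigma-2$. Since $J^{(n)}(0)=\int x^{n+1}d\tau$, this proves (\ref{eq:moments}).

Now take $d\tau=e^{-x^\beta}dx$ on $[2,\infty)$. Then $\E[e^{|X|^\beta/2}]<\infty$ by (\ref{eq:nutau}), while $\int x^{n+1}d\tau\ge c^{n+1}(n!)^{1/\beta}$. Thus (\ref{eq:moments}) forces $2\sigma-1\ge1/\beta$.

(iii) Take $\tau=\sum_{j\ge2}e^{-\sqrt j}\,W(j)^{-1}\delta_j$. By (\ref{eq:nutau}), $\E[W(|X|)]<\infty$ and $X$ has all moments. Hence $g$ is smooth on $\Omega$ by Theorem \ref{thm:smooth}. If $g$ were analytic at the origin, (\ref{eq:moments}) with $\sigma=1$ would give $\int e^{\alpha x}d\tau<\infty$ for some $\alpha>0$. This is impossible because $\log W(j)=o(j)$. \qed

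\appendix
\section{Proof of Lemma \ref{lem:exist}}\label{sec:exist}
We apply the direct method, in the original scale of $y$. We use Koml\'os' theorem \cite{Kom67}: a bounded sequence in $L^1$ has a subsequence whose Ces\`aro means converge a.e.\ to an integrable function.

Put $k(u,y)=\|u-y\|^2/(2\varepsilon)$ and $v=(1,x)$. For $H=(f,g)\in L^1(\mu;\R^{1+d_x})$, define
\[
\ell_H(z)=\log\int e^{\ip{H(u)}{v}-k(u,y)}\,d\mu(u),\qquad \mathcal{J}(H)=\int\ell_H\,d\nu-\int f\,d\mu .
\]
The functional $\mathcal{J}$ is convex, is unchanged when a constant vector is added to $H$, and satisfies $\mathcal{J}(0)\le0$. If $\int H\,d\mu=0$, then $\ell_H\ge-\int k\,d\mu$ by Jensen's inequality. Thus $\mathcal{J}$ is bounded below. Let $H_n=(f_n,g_n)$ be a minimizing sequence with $\int H_n\,d\mu=0$. Then $\int\ell_{H_n}^+d\nu\le C$.

For a Borel set $A$ with $m=\mu(A)>0$, put $\xi_A=\int_AH_n\,d\mu$. Jensen's inequality on $A$ gives $\ip{\xi_A}{v}\le m\ell_{H_n}+m\log(1/m)+\int_Ak\,d\mu$. Hence
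\[
\int_Af_n\,d\mu\le\int\ip{\xi_A}{v}^+d\nu\le Cm+m\log(1/m)+\int\!\!\int_Ak\,d\mu\,d\nu .
\]
It follows that $(f_n^+)$ is uniformly integrable. Since $\xi_{A^c}=-\xi_A$, it also follows that $\int|\ip{\xi_A}{v}|\,d\nu\le C$ for all $A$ and $n$. The left-hand side is a norm in $\xi_A$, so $(H_n)$ is bounded in $L^1$.

By Koml\'os' theorem and convexity, we may assume that $H_n\to H=(f,g)\in L^1$ a.e. Fatou's lemma, applied twice, gives $\int\ell_H\,d\nu\le\liminf_n\int\ell_{H_n}d\nu$. Uniform integrability of $(f_n^+)$ gives $\int f\,d\mu\ge0$. Hence $H$ minimizes $\mathcal{J}$, and $\ell_H\in L^1(\nu)$.

Let $d\pi=e^{\ip{H}{v}-k-\ell_H}d\mu\,d\nu$, whose second marginal is $\nu$. For a bounded function $\tilde H=(\tilde f,\tilde g)$, we have $|\ell_{H+t\tilde H}-\ell_H|\le C|t|\|v\|$. We may therefore differentiate $\mathcal{J}(H+t\tilde H)$ at $t=0$, obtaining
\[
\int\big(\tilde f(u)+\ip{\tilde g(u)}{x}\big)\,d\pi=\int\tilde f\,d\mu .
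\]
Thus $\pi\in\calQ$, and $(\varepsilon f,\varepsilon g,-\varepsilon\ell_H)$ are dual potentials. \qed

\begin{thebibliography}{CCDG22}

\bibitem[BBBL26]{BBBL26}
J.~Backhoff, M.~Beiglb\"ock, G.~Bifronte, and A.~Ley.
Bridging classical and martingale Schr\"odinger bridges.
arXiv:2604.01299, 2026.

\bibitem[BN14]{BN14}
O.~Barndorff-Nielsen.
\emph{Information and Exponential Families in Statistical Theory}.
Wiley, 2014.

\bibitem[CCDG22]{CCDG22}
G.~Carlier, V.~Chernozhukov, G.~De~Bie, and A.~Galichon.
Vector quantile regression and optimal transport, from theory to numerics.
\emph{Empirical Economics}, 62(1):35--62, 2022.

\bibitem[CCG16]{CCG16}
G.~Carlier, V.~Chernozhukov, and A.~Galichon.
Vector quantile regression: an optimal transport approach.
\emph{The Annals of Statistics}, 44(3):1165--1192, 2016.

\bibitem[CMS25]{CMS25}
G.~Carlier, H.~Malamut, and M.~Sylvestre.
Weak optimal transport with moment constraints: constraint qualification, dual attainment and entropic regularization.
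arXiv:2511.16211, 2025.

\bibitem[GCB$^+$19]{GCB19}
A.~Genevay, L.~Chizat, F.~Bach, M.~Cuturi, and G.~Peyr\'e.
Sample complexity of Sinkhorn divergences.
\emph{Proceedings of the 22nd International Conference on Artificial Intelligence and Statistics}, 1574--1583, 2019.

\bibitem[Gla63]{Gla63}
G.~Glaeser.
Racine carr\'ee d'une fonction diff\'erentiable.
\emph{Annales de l'Institut Fourier}, 13(2):203--210, 1963.

\bibitem[GT01]{GT01}
D.~Gilbarg and N.~S.~Trudinger.
\emph{Elliptic Partial Differential Equations of Second Order}.
Springer, 2001.

\bibitem[Kom67]{Kom67}
J.~Koml\'os.
A generalization of a problem of Steinhaus.
\emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 18:217--229, 1967.

\bibitem[KP02]{KP02}
S.~G.~Krantz and H.~R.~Parks.
\emph{A Primer of Real Analytic Functions}.
Birkh\"auser, second edition, 2002.

\bibitem[KW26a]{KW26a}
K.~Kato and B.~Wang.
Entropic vector quantile regression: Duality and Gaussian case.
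arXiv:2602.11290, 2026.

\bibitem[KW26b]{KW26b}
K.~Kato and B.~Wang.
Sinkhorn algorithms for entropic vector quantile regression.
arXiv:2603.21554, 2026.

\bibitem[MNW19]{MNW19}
G.~Mena and J.~Niles-Weed.
Statistical bounds for entropic optimal transport: sample complexity and the central limit theorem.
\emph{Advances in Neural Information Processing Systems}, 32, 2019.

\bibitem[NW24]{NW24}
M.~Nutz and J.~Wiesel.
On the martingale Schr\"odinger bridge between two distributions.
arXiv:2401.05209, 2024.

\bibitem[Sim97]{Sim97}
L.~Simon.
Schauder estimates by scaling.
\emph{Calculus of Variations and Partial Differential Equations}, 5:391--407, 1997.

\end{thebibliography}
\end{document}
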